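\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\EP}{EP}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\newcommand{\DL}{D_{\operatorname{Lin}}}
\newcommand{\aM}{\alpha_{\operatorname{MLSI}}}
\newcommand{\aC}{\alpha_{\operatorname{CLSI}}}
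\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title[Change of measure without modular covariance]{Change of measure without modular covariance:\\ a bound of optimal order and an obstruction\\ for quantum Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Holley--Stroock theorem of Junge, LaRacuente and Rouz\'e transfers modified logarithmic Sobolev inequalities from infinite to finite temperature when the Lindblad operators are eigenvectors of the modular group. We study how far it extends to the exact KMS-symmetric Gibbs samplers, which lack this property. For the Metropolis sampler of Chen, Kastoryano and Gily\'en, with any finite dimensional Hamiltonian and any irreducible self-adjoint couplings, the complete modified logarithmic Sobolev constant is at least $c/\kappa$ times that of the heat semigroup of the couplings. Here $\kappa$ is the condition number of the Gibbs state, $c$ is universal, and the order $1/\kappa$ is optimal. In contrast, no dimension-free transfer holds for a sampler with finitely many bounded real-analytic filters that do not all vanish at zero, nor for the Gaussian and Metropolis-type samplers of Ding, Li and Lin. For each of these we find a Hamiltonian of arbitrarily small norm and couplings in dimensions $d\to\infty$ with the following properties. The complete constant at infinite temperature and the spectral gap stay bounded below. The complete constant of the sampler is zero, and its ordinary constant is $O(1/\ln d)$.
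\end{abstract}

\maketitle

\section{Introduction}

A quantum Gibbs sampler prepares a thermal state by running a dissipative evolution until it is close to equilibrium. Its running time is therefore a question about the convergence of a quantum Markov semigroup (QMS). The modified logarithmic Sobolev inequality (MLSI) gives exponential convergence in relative entropy. Its complete version (CLSI) \cite{GJL20} also allows an arbitrary reference system, and is stable under tensor products. Both are easiest to prove at infinite temperature, where the evolution is symmetric with respect to the trace. One would like to carry them from there to finite temperature, at a price that does not depend on the dimension.

\medskip
\paragraph{\textbf{The noncommutative Holley--Stroock theorem}}
Classically, this is achieved by the argument of Holley and Stroock \cite{HS87}, and the price is the ratio of the largest to the smallest value of the Gibbs density. Junge, LaRacuente and Rouz\'e proved a quantum version. Write $\kappa=\|\sigma\|\,\|\sigma^{-1}\|$ for the condition number of a full-rank state $\sigma$.

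\begin{theorem}[{\cite[Theorem 3.1]{JLR19}}]\label{thm:JLR}
Let $\cL$ generate a primitive QMS that is GNS-symmetric with respect to $\sigma$. Let $\omega_j$ be its Bohr frequencies, and let $\cL_0$ generate the heat semigroup with the same Lindblad operators. Then
\[
\aC(\cL_0)\le \kappa\,\max_j e^{|\omega_j|/2}\,\aC(\cL),
\]
and likewise for $\aM$.
\end{theorem}

The proof rests on the Carlen--Maas form of a GNS-symmetric generator \cite{CM17}, in which the Lindblad operators satisfy $\sigma A_j\sigma^{-1}=e^{-\omega_j}A_j$. In particular $\cL$ commutes with the modular group of $\sigma$. Producing such operators from given couplings requires resolving energy differences exactly.

\medskip
\paragraph{\textbf{Beyond modular covariance}}
The samplers of Chen, Kastoryano and Gily\'en (CKG) \cite{CKG23} and of Ding, Li and Lin \cite{DLL25} avoid this requirement. They start from a Hamiltonian $H$ and from couplings $A_j$ that need have no relation to $H$, and they filter the couplings with finite energy resolution. The resulting generator $\cL_H$ is KMS-symmetric with respect to $\sigma\propto e^{-H}$, but in general it does not commute with the modular group. At $H=0$ it is a multiple of the heat generator
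\begin{equation}\label{eq:heat}
\cL_0(X)=\tfrac12\sum_j[A_j,[A_j,X]].
\end{equation}
We ask whether Theorem \ref{thm:JLR} extends to the pair $(\cL_0,\cL_H)$. The answer depends on the filters. The CKG sampler uses a continuum of Gaussian filters. With the Metropolis weight, it obeys the classical bound up to a universal constant.

\begin{theorem}\label{thm:A}
Let $H$ be a Hamiltonian on a finite dimensional space, and let $A_j$ be self-adjoint couplings with trivial commutant. The CKG sampler with Metropolis weight, defined by \eqref{eq:sampler} and \eqref{eq:CKG}, satisfies
\[
\aC(\cL_0)\le C\,\kappa\,\aC(\cL_H)
\]
with a universal constant $C$. The factor $\kappa$ cannot be replaced by $o(\kappa)$.
\end{theorem}

A feature of the construction in \cite{DLL25} is that finitely many filters, even a single one, suffice for exact detailed balance. Our second result shows that this economy can destroy the comparison, even when $\kappa$ is arbitrarily close to $1$.

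\begin{theorem}\label{thm:B}
Consider a sampler with finitely many bounded real-analytic filters, not all zero at the origin, and let $\eps>0$. There are constants $c,c'>0$ and, in a sequence of dimensions $d\to\infty$, Hamiltonians with $\|H\|\le\eps$ and self-adjoint couplings with $\sum_jA_j^2\le1$, such that $\cL_0$ and $\cL_H$ are primitive and
\[
\aC(\cL_0)\ge c,\quad \operatorname{gap}(\cL_H)\ge c,\qquad\text{but}\qquad
\aM(\cL_H)\le\frac{c'}{\ln d},\quad \aC(\cL_H)=0 .
\]
\end{theorem}

Only the values of the filters near the origin matter. The theorem therefore covers the Gaussian and Metropolis-type filters of \cite{DLL25}, with or without their smooth cutoffs.

As in \cite{JLR19}, we prove Theorem \ref{thm:A} by attaching to each state $\rho$ a test operator $X$ for the heat semigroup, and then comparing relative entropies and entropy productions separately. The choice in \cite{JLR19} is $X=\sigma^{-1/2}\rho\sigma^{-1/2}$. Ours is nonlinear and acts on a larger space. We couple $\rho^{2/3}$ to an auxiliary clock, average over a Gaussian window of the joint time evolution, and raise the result to the power $3/2$. The time average expresses commutators with $A_j$ through filtered couplings. The clock allows this average to be undone, so that only a constant fraction of the entropy is lost. The fractional power produces a small factor (Lemma \ref{lem:mono}) that makes the expansion in filtered couplings converge.

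\medskip
\paragraph{\textbf{Earlier work}}
The closest result to Theorem \ref{thm:A} is due to Leditto, Chen and Hsieh \cite{LCH26}. For the same sampler, with $\sum_jA_j^*A_j=1$, they prove $\operatorname{gap}(\cL_H)\ge\operatorname{gap}(\cL_0)/(2\kappa)$. They show with a three-level system that this order is optimal, and we use their type of example for our own optimality claim. The general bounds that turn a spectral gap into entropy decay lose a factor of order $\ln d$ \cite{GJLL22,GG26b,GW26}. Theorem \ref{thm:A} has no such factor. Recent entropy decay estimates for noncommuting spin systems \cite{CPS26,CDL26,GGW26} are complementary to ours: they allow extensive Hamiltonians, but rely on locality.

Liu, Wan and Wu \cite{LWW26} found a primitive KMS-symmetric semigroup without CLSI; see also \cite{GG26a}. We use their linearization argument for the last assertion of Theorem \ref{thm:B}. The new points are that the obstruction occurs for every sampler in the class above, and that it affects the ordinary MLSI constant.

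Our formula for the entropy production starts from the resolvent representation of relative entropy \cite{Kos86,LR99}. A discrete time form of its first step appears in \cite[Section 3.2]{GG26b}. Lemma \ref{lem:mono} adapts the usual argument for monotone metrics \cite{HP12}. The clock is a quantum reference frame in the sense of \cite{BRS07}, and it is related to the crossed products behind the Haagerup reduction used in \cite{GJLL22}.

\medskip
\paragraph{\textbf{Outline of the paper}}
Section \ref{sec:prelim} defines the samplers and develops the estimates on entropy production that we need. Section \ref{sec:pos} proves the inequality in Theorem \ref{thm:A}. Section \ref{sec:neg} proves Theorem \ref{thm:B}. Section \ref{sec:mix} gives the consequence for mixing times and the optimality of the factor $\kappa$.

\medskip
\paragraph{\textbf{Notations and definitions}}
The system $\cH$ has finite dimension $d$, and $\cK$ denotes a finite dimensional reference system. Operators and maps on $\cH$ are extended to $\cH\otimes\cK$ without change of notation, and $\rho_\cK=\tr_\cH\rho$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. The symbols $\lesssim$ and $\asymp$ hide universal constants only. For positive definite $X,Y$,
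\[
D(X\|Y)=\tr X(\ln X-\ln Y),\qquad \DL(X\|Y)=D(X\|Y)-\tr X+\tr Y\ge0 .
\]
The inverse temperature is absorbed into $H=\sum_EEP_E$, and $\sigma=e^{-H}/\tr e^{-H}$. For a function $q$ of the Bohr frequency $\nu$ and an operator $W$, put
\[
W[q]=\sum_{E,E'}q(E-E')\,P_EWP_{E'} .
\]
Thus $W[e^{-z\nu}]=\sigma^zW\sigma^{-z}$ and $W[q]^*=W^*[\,\overline{q(-\nu)}\,]$.

\section{Gibbs samplers and entropy production}\label{sec:prelim}

\textbf{Samplers with exact detailed balance:}
Fix finitely many self-adjoint couplings $A_j$. A family closed under adjoints reduces to this case by taking real and imaginary parts. A \emph{sampler} is a family of \emph{filters} $q_\omega:\RR\to\CC$, indexed by a measure space $(\Omega,\mu)$, whose kernel satisfies
\begin{equation}\label{eq:kernel}
k(\nu,\nu'):=\int q_\omega(\nu)\overline{q_\omega(\nu')}\,d\mu(\omega)=e^{-(\nu+\nu')/2}\,k(-\nu',-\nu).
\end{equation}
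Its Lindblad operators are $V=A_j[q_\omega]$, and we abbreviate $\sum_j\int d\mu(\omega)$ to $\sum_V$. With $R=\sum_VV^*V$ and $G=\frac i2R[\tanh(\nu/4)]$, its generator is
\begin{equation}\label{eq:sampler}
\cL_H(X)=-i[G,X]+\tfrac12(RX+XR)-\sum_VV^*XV .
\end{equation}
Condition \eqref{eq:kernel} gives
\begin{equation}\label{eq:KMS}
\sum_VV\sigma^{1/2}X\sigma^{1/2}V^*=\sigma^{1/2}\Big(\sum_VV^*XV\Big)\sigma^{1/2}.
\end{equation}
The semigroup $e^{-t\cL_H}$ is self-adjoint for the KMS inner product $\tr(\sigma^{1/2}X^*\sigma^{1/2}Y)$, and in particular $\cL_{H*}(\sigma)=0$ \cite{CKG23,DLL25}. A direct calculation shows that
\begin{equation}\label{eq:carre}
\cL_H(X)^*X+X^*\cL_H(X)-\cL_H(X^*X)=\sum_V[V,X]^*[V,X].
\end{equation}
The \emph{CKG Metropolis sampler} has $\Omega=\RR$, $d\mu=\gamma(\omega)d\omega$ and Lindblad operators
\begin{equation}\label{eq:CKG}
\hat A_j(\omega)=A_j\big[(2\pi)^{-1/4}e^{-(\omega-\nu)^2/4}\big],\qquad
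\gamma(\omega)=e^{-\max(\omega+1/2,\,0)} .
\end{equation}
Note that $\hat A_j(\omega)^*=\hat A_j(-\omega)$, and that $\gamma\asymp\gamma_0$ for $\gamma_0(\omega)=\min(1,e^{-\omega})$.

\medskip
\textbf{Entropic convergence:}
If $\cL_*(\sigma)=0$, the entropy production at a full-rank state $\rho$ on $\cH\otimes\cK$ is
\[
\EP_\cL(\rho)=\tr\big(\cL_*(\rho)(\ln\rho-\ln(\sigma\otimes\rho_\cK))\big).
\]
The generator $\cL$ is \emph{primitive} if $\sigma$ is its only invariant state. In that case $\aC(\cL)$ is the largest $\alpha\ge0$ such that
\[
\alpha\,D(\rho\|\sigma\otimes\rho_\cK)\le\EP_\cL(\rho)
\]
for all $\cK$ and $\rho$, and $\aM(\cL)$ is defined in the same way with $\cK=\CC$. These inequalities are equivalent to decay of the relative entropy at rate $e^{-\alpha t}$ from every initial state. By homogeneity they extend to unnormalized $\rho$.

The heat generator \eqref{eq:heat} is primitive exactly when $\{A_j\}'=\CC1$. Its semigroup then converges to $\cE_0=d^{-1}1_\cH\otimes\tr_\cH$. We will use the fact that in finite dimensions $\aC(\cL_0)>0$ \cite[Theorem 3.3]{GR22}.

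\medskip
\textbf{A lower bound on the entropy production:}
For the rest of this section and the next, fix a full-rank state $\rho$ on $\cH\otimes\cK$. For $V\in\cB(\cH)$ define
\[
Q(V)=\int_0^1\big\|(\sigma^{it}V\sigma^{-it}-\rho^{it}V\rho^{-it})\rho^{1/2}\big\|_2^2\,\frac{dt}{t^2}.
\]
The function $Q^{1/2}$ is a seminorm. The next lemma takes the place of the Carlen--Maas formula.

\begin{lemma}\label{lem:EP}
For every sampler, $\sum_VQ(V)\lesssim\EP_{\cL_H}(\rho)$.
\end{lemma}

\begin{proof}
Let $\eta=\sigma\otimes\rho_\cK$, and write the spectral decompositions $\rho=\sum_ppF_p$ and $\eta=\sum_qqE_q$. For $s>0$ put
\[
m_s(\rho,\eta)=\min_x\ \big\{\tr\rho\,(1-x)^*(1-x)+s\tr\eta\,xx^*\big\}.
\]
The minimizer is $x_s=\sum_{p,q}\frac p{p+sq}E_qF_p$, and the minimum is $\sum_{p,q}\frac{spq}{p+sq}\tr(E_qF_p)$. Hence
\[
D(\rho\|\eta)=\int_0^\infty\Big(\frac1{1+s}-\frac{m_s(\rho,\eta)}s\Big)ds .
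\]
Let $\mathsf L$ and $\mathsf R$ denote left and right multiplication. The integrand equals
\[
(1+s)^{-1}\big\langle1,\ \mathsf R_\rho(\mathsf R_\rho-\mathsf L_\eta)(\mathsf R_\rho+s\mathsf L_\eta)^{-1}1\big\rangle_{\rm HS}.
\]
Its derivatives in $(\rho,\eta)$ are $O((1+s)^{-2})$ locally uniformly, so we may differentiate under the integral.

Evolve both $\rho$ and $\eta$ by $e^{-t\cL_{H*}}$. Since $\eta$ is stationary, the derivative of $D$ at $t=0$ is $-\EP_{\cL_H}(\rho)$. The derivative of $m_s$ can be computed with the minimizer held fixed. With $y_s=1-x_s$, it equals
\[
-\tr\rho\,\cL_H(y_s^*y_s)-s\tr\eta\,\cL_H(x_sx_s^*).
\]
Apply \eqref{eq:carre} to both terms. The parts containing $\cL_H(x_s)$ or its adjoint add up to the first variation of the minimized functional in the direction $-\cL_H(x_s)$, which vanishes. Therefore
\begin{equation}\label{eq:EPres}
\EP_{\cL_H}(\rho)=\sum_V\int_0^\infty\Big(\|[V,x_s]\rho^{1/2}\|_2^2+s\|[V,x_s^*]\eta^{1/2}\|_2^2\Big)\frac{ds}s .
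\end{equation}

For $0<\re z<1$, the formula for $x_s$ gives
\[
\int_0^\infty s^{z-1}[V,x_s]\,ds=\frac\pi{\sin\pi z}\,[V,\eta^{-z}\rho^z].
\]
The commutator $[V,x_s]$ is $O(s)$ at zero and $O(1/s)$ at infinity, so this identity continues analytically to $|\re z|<1$. We take $z=it$ and use Plancherel's theorem in the variable $\ln s$. Since $\eta^{it}V\eta^{-it}=\sigma^{it}V\sigma^{-it}$, we obtain
\[
\int_0^\infty\|[V,x_s]\rho^{1/2}\|_2^2\,\frac{ds}s
=\frac\pi2\int_\RR\frac{\|(\sigma^{it}V\sigma^{-it}-\rho^{it}V\rho^{-it})\rho^{1/2}\|_2^2}{\sinh^2\pi t}\,dt\ \gtrsim\ Q(V).
\]
Together with \eqref{eq:EPres}, this proves the lemma.
\end{proof}

\textbf{A weighted norm for the power $2/3$:}
For bounded positive operators $a,b$ and an operator $Z$ of finite rank, define
\[
\|Z\|_{a,b}^2=\int_0^\infty\tr\big(Z^*(s+a)^{-1}Z(s+b)^{-1/2}\big)\,ds,\qquad
\tn Z_{a,b}^2=\|Z\|_{a,b}^2+\|Z^*\|_{b,a}^2 .
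\]
For matrices, in eigenbases of $a$ and $b$, we have $\|Z\|_{a,b}^2=\sum_{k,l}|Z_{kl}|^2\,\mathsf n(a_k,b_l)$, where
\begin{equation}\label{eq:n}
\mathsf n(x,y)=\int_0^\infty\frac{ds}{(s+x)\sqrt{s+y}}\asymp\frac{1+\ln_+(y/x)}{\sqrt{\max(x,y)}} .
\end{equation}
Indeed, for $x\ge y$ the integral lies between $2/\sqrt x$ and $\pi/\sqrt x$, and for $x<y$ one splits it at $s=y$.

\begin{lemma}\label{lem:norms}
For positive definite operators $a,b$ on $\cH\otimes\cK$,
\[
\DL(b^{3/2}\|a^{3/2})\asymp\|b-a\|_{a,b}^2,\qquad
\EP_{\cL_0}(b^{3/2})\asymp\sum_j\|[A_j,b]\|_{b,b}^2 .
\]
\end{lemma}

\begin{proof}
For scalars, let $\phi(x,y)=y^{3/2}\ln(y^{3/2}/x^{3/2})-y^{3/2}+x^{3/2}$. The two left-hand sides equal
\[
\sum_{k,l}|\langle a_k|b_l\rangle|^2\phi(a_k,b_l)\qquad\text{and}\qquad\sum_{j,k,l}|(A_j)_{kl}|^2\phi(b_k,b_l).
\]
The right-hand sides are the same sums with $(y-x)^2\mathsf n(x,y)$ in place of $\phi(x,y)$. These two functions are comparable by \eqref{eq:n}. Both are of order $x^{3/2}$ if $y\le x/2$, of order $(y-x)^2/\sqrt x$ if $x/2\le y\le2x$, and of order $y^{3/2}\ln(y/x)$ if $y\ge2x$.
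\end{proof}

The norm is monotone under contractions. Moreover, it becomes small as soon as \emph{either} contraction is small. This is our reason for using a power less than one. In the next lemma $a$ and $b$ may act on infinite dimensional spaces.

\begin{lemma}\label{lem:mono}
Let $K,K'$ be contractions with $KaK^*\le a'$ and $K'bK'^*\le b'$. Then
\[
\|KZK'^*\|_{a',b'}^2\le\min(\|K\|,\|K'\|)\,\|Z\|_{a,b}^2 ,
\]
and the same holds for $\tn\cdot$.
\end{lemma}

\begin{proof}
Let $\theta\in(0,1]$ satisfy $\|K\|^2\le\theta$. Then $s+a'\ge K(s/\theta+a)K^*$, so $(s+a')^{-1/2}K(s/\theta+a)^{1/2}$ is a contraction. Hence
\[
K^*(s+a')^{-1}K\le(s/\theta+a)^{-1}.
\]
Using $x^{-1/2}=\pi^{-1}\int_0^\infty(x+v)^{-1}v^{-1/2}dv$, we deduce that
\[
K^*(s+a')^{-1/2}K\le\sqrt\theta\,(s/\theta+a)^{-1/2}\le\sqrt\theta\,(s+a)^{-1/2}.
\]
The same two bounds hold for $K',b,b'$. The first bound for $K$ with $\theta=1$, together with the second for $K'$ with $\theta=\|K'\|^2$, gives the factor $\|K'\|$. Taking instead $\theta=\|K\|^2$ for $K$ and $1$ for $K'$, and substituting $s\to\theta s$, gives
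\[
\|KZK'^*\|_{a',b'}^2\le\theta\int_0^\infty\tr\big(Z^*(s+a)^{-1}Z(\theta s+b)^{-1/2}\big)ds\le\sqrt\theta\,\|Z\|^2_{a,b}.
\]
For $\tn\cdot$, apply the result to the adjoint as well.
\end{proof}

We now relate this norm to $Q$. Put $\xi=\rho^{2/3}$, and define the twisted commutator
\[
\partial W=W[e^{-\nu/3}]\,\xi-\xi\,W[e^{\nu/3}],\qquad W\in\cB(\cH).
\]
It satisfies $(\partial W)^*=-\partial(W^*)$.

\begin{lemma}\label{lem:twist}
Let $w,w'\in\RR$ and $\omega=w-w'$. For $W\in\cB(\cH)$ put $W_{n,x}=W[(\nu-\omega)^ne^{-x(\nu-\omega)}]$. Then
\[
\tn{e^{(w+w')/3}\partial W}^2_{e^{2w/3}\xi,\;e^{2w'/3}\xi}\lesssim
\sum_{n=0}^2\int_{-1/3}^{1/3}\Big(e^{w'}Q(W_{n,x})+e^wQ\big((W_{n,x})^*\big)\Big)dx .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\rho$, with eigenvalues $p_k$. Then $Q(V)=\sum_{k,l}p_l\,Q_{kl}(V)$, where
\[
Q_{kl}(V)=\int_0^1|F_V(t)|^2\frac{dt}{t^2},\qquad F_V(t)=(p_l/p_k)^{it}\,V[e^{-it\nu}]_{kl}-V_{kl}.
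\]
Fix $k,l$, and put $P=e^wp_k$, $P'=e^{w'}p_l$, $u=\ln(P'/P)$ and $U=1+|u|$.

We first prove an estimate for a single matrix entry. Let $V\in\cB(\cH)$ and $V'=V[\nu-\omega]$. Since $\ln(p_l/p_k)=u+\omega$, differentiation gives, for every $t$,
\[
V'_{kl}-uV_{kl}=i\,\frac{dF_V}{dt}(t)+uF_V(t)-F_{V'}(t).
\]
Integrate this against the tent function of integral one on $[0,1/U]$, which has height $2U$ and slope $4U^2$. After an integration by parts,
\[
|V'_{kl}-uV_{kl}|\le6U^2\int_0^{1/U}\big(|F_V|+|F_{V'}|\big)dt .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:entry1}
|V'_{kl}-uV_{kl}|^2\le24\,U\big(Q_{kl}(V)+Q_{kl}(V')\big).
\end{equation}
Replacing $(V,\omega,k,l)$ by $(V^*,-\omega,l,k)$ changes $u$ to $-u$ and $V'$ to $-V'^*$. So we also have
\begin{equation}\label{eq:entry2}
|V'_{kl}-uV_{kl}|^2\le24\,U\big(Q_{lk}(V^*)+Q_{lk}(V'^*)\big).
\end{equation}

Now let $\beta_n(x)=(W_{n+1,x}-uW_{n,x})_{kl}$, so that $d\beta_0/dx=-\beta_1$. The $(k,l)$ entry of $e^{(w+w')/3}\partial W$ is
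\[
(W_{0,1/3})_{kl}\,P'^{\,2/3}-P^{2/3}(W_{0,-1/3})_{kl}=-\int_{-1/3}^{1/3}P'^{\,1/3+x}P^{1/3-x}\beta_0(x)\,dx .
\]
Its modulus is at most $2U^{-1}\max(P,P')^{2/3}\sup_{|x|\le1/3}|\beta_0(x)|$. By \eqref{eq:n}, the weight of this entry in $\tn\cdot^2$ is $\lesssim U\max(P,P')^{-1/3}$. Its contribution is therefore
\[
\lesssim\frac{\max(P,P')}U\sup_{|x|\le1/3}|\beta_0(x)|^2\lesssim\frac{\max(P,P')}U\int_{-1/3}^{1/3}\big(|\beta_0|^2+|\beta_1|^2\big)dx .
\]
Apply \eqref{eq:entry1} if $P'\ge P$, and \eqref{eq:entry2} otherwise, with $V=W_{0,x}$ and with $V=W_{1,x}$. Summing over $k,l$ finishes the proof.
\end{proof}

\section{From the heat semigroup to the Metropolis sampler}\label{sec:pos}

In this section $\cL_H$ is the sampler \eqref{eq:CKG}, and the couplings have trivial commutant. Adding a constant to $H$ changes nothing, so we may take $0\le H\le\ell$ with $\kappa=e^\ell$.

\begin{theorem}\label{thm:pos}
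Assume that $\{A_j\}'=\CC1$ and $0\le H\le\ell$. Then the CKG Metropolis sampler is primitive, and
\[
\aC(\cL_0)\lesssim e^\ell\,\aC(\cL_H).
\]
\end{theorem}

\begin{rem}
The constant does not depend on the number or the norms of the couplings, and we have not tried to optimize it. The proof uses only that $\sigma$ is invariant, that the Lindblad operators are the $\hat A_j(\omega)$, and that $\gamma\gtrsim\gamma_0$. It does not cover the Gaussian transition weight of \cite{CKG23}. Because the clock is a reference system, our input is the complete constant of $\cL_0$. We do not claim the inequality with $\aM$ on both sides.
\end{rem}

\textbf{The test operator:}
Until the last step we assume that the spectrum of $H$ lies in $\frac1M\ZZ\cap[0,\ell]$ for an integer $M\ge1$. No constant will depend on $M$. The clock $\cC$ has an orthonormal basis $|u\rangle$ indexed by $u\in\frac1M\ZZ\cap[-\ell-1,0]$. Put
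\[
H_\cC=\sum_uu\,|u\rangle\langle u|,\qquad\psi=M^{-1/2}\sum_u|u\rangle,\qquad\psi_t=e^{(it+1/3)H_\cC}\psi .
\]
The vector $\psi$ is not normalized. Define $J_t:\cH\otimes\cK\to\cH\otimes\cK\otimes\cC$ by
\[
J_tv=e^{(it+1/3)H}v\otimes\psi_t .
\]
Let $g(t)=(16/\pi)^{1/4}e^{-8t^2}$, a unit vector in $L^2(\RR)$, and set
\begin{equation}\label{eq:test}
\Lambda(B)=\int_\RR g(t)^2J_tBJ_t^*\,dt,\qquad Y=\Lambda(\xi),\qquad X=Y^{3/2}.
\end{equation}
The vectors $\psi_t$ span $\cC$, so $\Lambda(e^{-2H/3})=1\otimes\int g(t)^2|\psi_t\rangle\langle\psi_t|\,dt$ is positive definite. Hence $Y$ and $X$ are positive definite.

\medskip
\textbf{Comparison of relative entropies:}
We first show that taking the conditional expectation inside the power costs only a constant factor.

\begin{lemma}\label{lem:center}
For every positive definite $X$,
\[
\DL\big(X\,\|\,(\cE_0(X^{2/3}))^{3/2}\big)\le\tfrac32\,D(X\|\cE_0X).
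\]
\end{lemma}

\begin{proof}
Let $Y=X^{2/3}$. Data processing gives $D(\cE_0X\|\cE_0Y)\le D(X\|Y)=\frac13\tr X\ln X$. This reads
\[
-\tr X\ln\cE_0Y\le\tfrac13\tr X\ln X-\tr X\ln\cE_0X .
\]
Multiplying by $3/2$ and adding $\tr X\ln X$, we get $D(X\|(\cE_0Y)^{3/2})\le\frac32D(X\|\cE_0X)$. Finally, $\tr(\cE_0Y)^{3/2}\le\tr X$ because $\cE_0$ contracts the Schatten $3/2$-norm.
\end{proof}

\begin{prop}\label{prop:ent}
The operator \eqref{eq:test} satisfies $D(\rho\|\sigma\otimes\rho_\cK)\lesssim D(X\|\cE_0X)$.
\end{prop}

\begin{proof}
We undo $\Lambda$ by selecting total energies in $I=\frac1M\ZZ\cap(-1,0]$. Define $N:\cH\otimes\cK\otimes\cC\to\cH\otimes\cK$ by
\[
N=\sum_EP_E\otimes M^{-1/2}\sum_{s\in I}\langle s-E| .
\]
Each $s-E$ is a level of the clock, and $\|N\|=1$. Moreover $NJ_t=\vartheta(t)1$, where $\vartheta(t)=M^{-1}\sum_{s\in I}e^{(it+1/3)s}$. For $|t|\le1$ we have $\re\vartheta(t)\ge e^{-1/3}\cos1$. Hence, for all $B$,
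\[
N\Lambda(B)N^*=c_*B,\qquad c_*=\int g^2|\vartheta|^2\gtrsim1 .
\]

Write $\cE_0(e^{H/3}\xi e^{H/3})=1\otimes a_0$, and put $a=e^{-2H/3}\otimes a_0$. Conjugation by $e^{itH}$ does not change the partial trace over $\cH$. So $\cE_0(J_t\xi J_t^*)=J_taJ_t^*$, and $\cE_0Y=\Lambda(a)$. Also $a^{3/2}=\sigma\otimes a_1$ for some $a_1>0$, whence
\[
\DL(\rho\|a^{3/2})=D(\rho\|\sigma\otimes\rho_\cK)+\DL(\rho_\cK\|a_1)\ge D(\rho\|\sigma\otimes\rho_\cK).
\]
By Lemma \ref{lem:norms}, homogeneity, and Lemma \ref{lem:mono} with $K=K'=N$,
\begin{align*}
\DL(\rho\|a^{3/2})&\lesssim\|\xi-a\|^2_{a,\xi}=c_*^{-3/2}\,\|N(Y-\cE_0Y)N^*\|^2_{c_*a,\,c_*\xi}\\
&\lesssim\|Y-\cE_0Y\|^2_{\cE_0Y,\,Y}\lesssim\DL\big(X\|(\cE_0Y)^{3/2}\big).
\end{align*}
Lemma \ref{lem:center} completes the proof.
\end{proof}

\textbf{Comparison of entropy productions:}
The whole factor $\kappa$ comes from this part.

\begin{prop}\label{prop:EP}
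The operator \eqref{eq:test} satisfies $\EP_{\cL_0}(X)\lesssim e^\ell\,\EP_{\cL_H}(\rho)$.
\end{prop}

\begin{proof}
Let $\mathsf q(\omega)=\sum_jQ(\hat A_j(\omega))$ and $\mathsf I=\int\gamma_0(\omega)\mathsf q(\omega)\,d\omega$. By Lemmas \ref{lem:EP} and \ref{lem:norms}, it is enough to prove
\begin{equation}\label{eq:goal}
\sum_j\tn{[A_j,Y]}^2_{Y,Y}\lesssim e^\ell\,\mathsf I .
\end{equation}

\emph{Step 1: expansion in coherent states.}
For $z=(w,\tau)\in\RR^2$ put $e_z(t)=g(t-\tau)e^{iwt}$ and $dz=dw\,d\tau/2\pi$. These unit vectors satisfy $\int|e_z\rangle\langle e_z|\,dz=1$ on $L^2(\RR)$, by Plancherel's theorem. For a second point $z'=(w',\tau')$ we write
\[
\omega=w-w',\qquad\delta=\tau'-\tau,\qquad m=\tau+\delta/2 .
\]
We will use the Gaussian integral
\begin{equation}\label{eq:gauss}
\int g(t-\tau)g(t-\tau')e^{ixt}dt=\exp\big(-4\delta^2+imx-x^2/64\big).
\end{equation}
Define $K_z=e^{-w/3}\int\overline{e_z(t)}\,g(t)J_t\,dt$ and $\xi_w=e^{2w/3}\xi$. The resolution of the identity and the Cauchy--Schwarz inequality give
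\begin{equation}\label{eq:frame}
g(t)J_t=\int e_z(t)\,e^{w/3}K_z\,dz,\qquad\int K_z\xi_wK_z^*\,dz=Y,\qquad K_z\xi_wK_z^*\le Y .
\end{equation}

By \eqref{eq:gauss}, $K_z=\sum_EP_E\otimes|\varphi_{E,z}\rangle$ for vectors $\varphi_{E,z}\in\cC$ with
\[
|\langle u|\varphi_{E,z}\rangle|=M^{-1/2}e^{-4\tau^2}e^{x/3-x^2/64}\lesssim M^{-1/2}e^{-4\tau^2}e^{-2|x|},\qquad x=E+u-w .
\]
The numbers $E+u$ are at most $\ell$ and are spaced by $1/M$. Therefore
\begin{equation}\label{eq:Knorm}
\|K_z\|\lesssim e^{-4\tau^2-2(w-\ell)_+}.
\end{equation}
For $y\in\cC$, the Cauchy--Schwarz inequality gives
\[
|\langle\varphi_{E,z}|y\rangle|^2\lesssim e^{-8\tau^2}\sum_ue^{-2|E+u-w|}|y_u|^2 .
\]
Integrating over $z$ yields
\begin{equation}\label{eq:Krow}
\int K_zK_z^*\,dz\lesssim1 .
\end{equation}
Also, $\|K_z\|$ has Gaussian decay in both variables for fixed $\ell$. This justifies the exchanges of integrals below.

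\emph{Step 2: the commutator.}
We have $A_jJ_t=J_tA_j[e^{-(it+1/3)\nu}]$. Taking adjoints, $J_t^*A_j=A_j[e^{(-it+1/3)\nu}]J_t^*$. Thus
\[
[A_j,Y]=\int g(t)^2J_t\,\partial\big(A_j[e^{-it\nu}]\big)J_t^*\,dt .
\]
Insert the first identity of \eqref{eq:frame} on both sides, and integrate over $t$ with \eqref{eq:gauss}. The result is
\begin{gather*}
[A_j,Y]=\iint K_z\,e^{(w+w')/3}\partial W^j_{zz'}\,K_{z'}^*\,dz'dz,\\
W^j_{zz'}=e^{-4\delta^2}A_j\big[e^{-im(\nu-\omega)-(\nu-\omega)^2/64}\big].
\end{gather*}
Since $(W^j_{zz'})^*=W^j_{z'z}$, the part of the integral with $w'\ge w$ is minus the adjoint of the part with $w'\le w$. Hence
\begin{equation}\label{eq:split}
[A_j,Y]=\int(Z_{j,z}-Z_{j,z}^*)\,dz,\qquad
Z_{j,z}=\int_{w'\le w}K_z\,e^{(w+w')/3}\partial W^j_{zz'}\,K_{z'}^*\,dz'.
\end{equation}

Fix $z$. We apply Lemma \ref{lem:mono} with $K=K_z$, $a=\xi_w$ and $a'=b'=Y$. For $K'$ we take the row operator $(K_{z'})_{w'\le w}$ on $L^2(\{w'\le w\},dz';\cH\otimes\cK)$, and for $b$ we take multiplication by $\xi_{w'}$. By \eqref{eq:Knorm} and \eqref{eq:Krow}, $K$ and $K'$ become contractions after division by a universal constant. The order hypotheses hold by \eqref{eq:frame}. We obtain
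\begin{equation}\label{eq:Zz}
\tn{Z_{j,z}}^2_{Y,Y}\lesssim\|K_z\|\int_{w'\le w}\tn{e^{(w+w')/3}\partial W^j_{zz'}}^2_{\xi_w,\,\xi_{w'}}\,dz'.
\end{equation}

\emph{Step 3: reduction to the Lindblad operators.}
For $\zeta\in\CC$ and $y\in\RR$, a Gaussian integration gives
\[
e^{-\zeta y-y^2/64}=\int c_\zeta(v)\,(2\pi)^{-1/4}e^{-(v-y)^2/4}\,dv,\qquad
c_\zeta(v)=c_0\,e^{-v^2/60-\frac{16}{15}(\zeta v+\zeta^2)},
\]
where $c_0$ is a numerical constant. Put $y=\nu-\omega$. In the notation of Lemma \ref{lem:twist},
\[
(W^j_{zz'})_{n,x}=e^{-4\delta^2}\int\Big(-\frac d{d\zeta}\Big)^nc_\zeta(v)\Big|_{\zeta=x+im}\ \hat A_j(\omega+v)\,dv .
\]
For $n\le2$ and $|x|\le1/3$, the coefficient of $\hat A_j(\omega+v)$ has modulus
\begin{align*}
&\lesssim(1+|v|+|m|)^2\,e^{-4\delta^2+\frac{16}{15}m^2-v^2/60+|v|}\\
&\lesssim e^{-4\delta^2+\frac65m^2-3|v|}\ \le\ e^{\frac32\tau^2-\frac52\delta^2-3|v|}.
\end{align*}
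The last step uses $m^2\le\frac54(\tau^2+\delta^2)$. Recall that $Q^{1/2}$ is a seminorm and that $\hat A_j(\omega)^*=\hat A_j(-\omega)$. Lemma \ref{lem:twist} and the Cauchy--Schwarz inequality now give
\begin{multline*}
\sum_j\tn{e^{(w+w')/3}\partial W^j_{zz'}}^2_{\xi_w,\,\xi_{w'}}\\
\lesssim e^{w+3\tau^2-5\delta^2}\int e^{-3|v|}\big(e^{-\omega}\mathsf q(\omega+v)+\mathsf q(-\omega-v)\big)dv .
\end{multline*}
In \eqref{eq:Zz} we have $\omega\ge0$. Since $\ln\gamma_0$ is $1$-Lipschitz,
\[
e^{-\omega}=\gamma_0(\omega)\le e^{|v|}\gamma_0(\omega+v),\qquad1=\gamma_0(-\omega)\le e^{|v|}\gamma_0(-\omega-v).
\]
Integrating over $\omega\ge0$, $\delta$ and $v$, we conclude that
\[
\sum_j\tn{Z_{j,z}}^2_{Y,Y}\lesssim\|K_z\|\,e^{w+3\tau^2}\,\mathsf I .
\]

\emph{Step 4: summation.}
The norm $\tn\cdot_{Y,Y}$ is invariant under adjoints. By \eqref{eq:split}, Minkowski's inequality and \eqref{eq:Knorm},
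\[
\Big(\sum_j\tn{[A_j,Y]}^2_{Y,Y}\Big)^{1/2}\lesssim\mathsf I^{1/2}\iint e^{-\tau^2/2}\,e^{w/2-(w-\ell)_+}\,dw\,d\tau\lesssim e^{\ell/2}\,\mathsf I^{1/2}.
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Suppose first that the spectrum of $H$ lies in $\frac1M\ZZ$. We apply Proposition \ref{prop:ent}, then the CLSI for $\cL_0$ with reference system $\cK\otimes\cC$, and then Proposition \ref{prop:EP}:
\begin{align*}
\aC(\cL_0)\,D(\rho\|\sigma\otimes\rho_\cK)&\lesssim\aC(\cL_0)\,D(X\|\cE_0X)\\
&\le\EP_{\cL_0}(X)\lesssim e^\ell\,\EP_{\cL_H}(\rho).
\end{align*}
For general $H$, apply this to $H_M=\lfloor MH\rfloor/M$, whose spectrum also lies in $[0,\ell]$. The first and last expressions are continuous in the Hamiltonian for fixed $\rho$, so we may let $M\to\infty$. Since $\aC(\cL_0)>0$, the resulting inequality forces every state on $\cH$ to converge to $\sigma$. Thus $\cL_H$ is primitive, and the inequality is the asserted CLSI.
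\end{proof}

\section{Samplers with finitely many filters}\label{sec:neg}

We now let $\mu$ be counting measure on a finite set. Let $q_1,\dots,q_r$ be the filters, subject to \eqref{eq:kernel}, and let $\cV$ be their linear span. We assume:
\begin{itemize}
\item[(F)] The filters are real-analytic near $0$ and do not all vanish at $0$. No element of $\cV$ agrees near $0$ with an exponential $e^{\lambda\nu}$, $\lambda\in\CC$.
\end{itemize}
The hypotheses of Theorem \ref{thm:B} imply (F). Indeed, $\cV$ is spanned by the functions $k(\cdot,\nu')$, so by \eqref{eq:kernel} it is invariant under $q(\nu)\mapsto e^{-\nu/2}\overline{q(-\nu)}$. If an element agreed with $e^{\lambda\nu}$ near $0$, it would do so on $\RR$ by analyticity. Then $\cV$ would contain both $e^{\lambda\nu}$ and $e^{-(\bar\lambda+1/2)\nu}$, which cannot both be bounded. The Gaussian and Metropolis-type filters of \cite{DLL25} also satisfy (F), since near $0$ they equal $e^{-\nu/4-\nu^2/8}$ and $e^{-\nu/4-\sqrt{1+\nu^2}/4}$. Theorem \ref{thm:B} is therefore a consequence of the following statement.

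\begin{theorem}\label{thm:neg}
Assume {\rm(F)}, and let $\eps>0$. There are a finite dimensional space $\cF$, a Hamiltonian $0\le H_\cF\le\eps$ on it, and constants $c,c'>0$ with the following property. For every $n\ge1$, put $\cH=\cF\otimes(\CC^2)^{\otimes n}$ and $H=H_\cF\otimes1$. Then there are self-adjoint couplings on $\cH$, whose squares sum to at most $1$, such that:
\begin{enumerate}
\item[(i)] $\cL_0$ is primitive and $\aC(\cL_0)\ge c$;
\item[(ii)] $\cL_H$ is primitive and $\operatorname{gap}(\cL_H)\ge c$;
\item[(iii)] $\aM(\cL_H)\le c'/n$;
\item[(iv)] $\aC(\cL_H)=0$.
\end{enumerate}
\end{theorem}

\begin{rem}
The order $1/n$ in (iii) is the smallest one compatible with (ii). Every primitive KMS-symmetric semigroup satisfies $\aM\ge2\operatorname{gap}/(2+\ln\|\sigma^{-1}\|)$. This follows from the criterion of Gao and Wang \cite{GW26}, in the form \cite[Theorem 1.2]{BRS26}, and the trivial bound $\|\sigma^{-1}\|^{1/4}$ on the norm from $L^2(\sigma)$ to $L^4(\sigma)$.
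\end{rem}

\textbf{A vector annihilated by all Lindblad operators:}
Irreducible couplings on a space of dimension at least two have no common kernel. The next lemma shows that filtering can create one.

\begin{lemma}\label{lem:dark}
Assume {\rm(F)}, and let $\eps>0$ be sufficiently small. There are a space $\cF$ with $2\le\dim\cF<\infty$, a Hamiltonian $0\le H_\cF\le\eps$, self-adjoint operators $B_j$ with $\{B_j\}'=\CC1$, and a unit vector $\chi$ such that $B_j[q]\chi=0$ for all $j$ and all $q\in\cV$.
\end{lemma}

\begin{proof}
Take $\eps$ so small that the filters are analytic on $(-3\eps,3\eps)$. For $a\in[0,\eps]$, let $\cV_a$ be the space of functions $b\mapsto q(a-b)$ on $[0,\eps]$, with $q\in\cV$. We claim that $\bigcap_a\cV_a=\{0\}$.

Suppose that a nonzero function belongs to every $\cV_a$, and write it as $b\mapsto q^a(a-b)$ with $q^a\in\cV$. Then $q^a(\nu)=q^0(\nu-a)$ on $[a-\eps,a]$, and hence on $(-2\eps,2\eps)$ by analyticity. On this interval the translates $q^0(\cdot-a)$, $0\le a\le\eps$, thus lie in the finite dimensional space $\cV$. So do all derivatives of $q^0$, as limits of finite differences. These derivatives span a nonzero finite dimensional space that is invariant under $d/d\nu$. It contains an eigenfunction, which is a multiple of an exponential. This contradicts (F) and proves the claim.

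The spaces $\cV_a$ are finite dimensional, so $\bigcap_{a\in T}\cV_a=\{0\}$ for some finite set $T$. Choose a finite set $S\subset[0,\eps]$ such that restriction to $S$ is injective on $\sum_{a\in T}\cV_a$. The restricted spaces still have zero intersection. Hence their annihilators
\[
\cV_a^\circ=\Big\{f\in\CC^S:\ \sum_{b\in S}f_b\,q(a-b)=0\text{ for all }q\in\cV\Big\},\qquad a\in T,
\]
together span $\CC^S$.

Let $\cF=\CC^S\oplus\CC^T$, with basis vectors $|b\rangle_S$ and $|a\rangle_T$ of energies $b$ and $a$. Let $\chi=|S|^{-1/2}\sum_b|b\rangle_S$. We take operators $B_j$ of two kinds. The first kind is
\[
\sum_{b\in S}\big(f_b\,|a\rangle_T\langle b|_S+\bar f_b\,|b\rangle_S\langle a|_T\big),
\]
where $a\in T$ and $f$ runs through a basis of $\cV_a^\circ$. The second kind is a self-adjoint basis of $\cB(\CC^T)$, extended by zero.

For the first kind, $B_j[q]\chi=|S|^{-1/2}\big(\sum_bf_bq(a-b)\big)|a\rangle_T=0$. For the second kind, $B_j[q]$ vanishes on $\CC^S$. The $*$-algebra generated by the $B_j$ contains $\cB(\CC^T)$. Since the vectors $f$ span $\CC^S$, it also contains every map from $\CC^S$ to $\CC^T$. It is therefore all of $\cB(\cF)$.
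\end{proof}

For each of the two filters of \cite{DLL25} we have $q(0)^2\ne q(\eps)q(-\eps)$. One can then take $S=T=\{0,\eps\}$, so that the Hamiltonian acts on two qubits.

\medskip
\textbf{Adding a register:}
We arrange that every jump on $\cF$ also randomizes a register of $n$ qubits. At infinite temperature jumps occur from every state, so the register loses its information at a constant rate. At finite temperature the jump rate from $\chi$ is zero.

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Decrease $\eps$ so that Lemma \ref{lem:dark} applies and some filter has no zero on $[-\eps,\eps]$. Rescale the $B_j$ so that $\Sigma=\sum_jB_j^2\le1$. Since the $B_j$ have no common kernel, $\Sigma\ge s_0$ for some $s_0>0$. The couplings are
\[
A_{j,P}=2^{-n}B_j\otimes P,
\]
where $P$ runs through the $4^n$ Pauli strings. Their squares sum to $\Sigma\otimes1$, and their commutant is trivial. Let $\Pi(X)=4^{-n}\sum_PPXP$ be the conditional expectation that depolarizes the register.

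(i) Let $\cL_0^\cF$ be the heat generator of the $B_j$, and let $\alpha_0=\aC(\cL_0^\cF)>0$. For a positive definite $X$ on $\cH\otimes\cK$, put $\bar X=\Pi X$. Then
\[
\EP_{\cL_0}(X)=\tr\big(\Sigma\,\Pi(X\ln X)\big)-\sum_j\tr\big(B_j\bar XB_j\,\Pi(\ln X)\big).
\]
By the operator Jensen inequality, $\Pi(\ln X)\le\ln\bar X$ and $\Pi(X\ln X)-\bar X\ln\bar X\ge0$. The last operator has trace $D(X\|\bar X)$. Hence
\begin{align*}
\EP_{\cL_0}(X)&\ge s_0\,D(X\|\bar X)+\EP_{\cL_0^\cF}(\bar X)\\
&\ge s_0\,D(X\|\bar X)+\alpha_0\,D(\bar X\|\cE_0X)\ge\min(s_0,\alpha_0)\,D(X\|\cE_0X),
\end{align*}
where the last step is the chain rule for relative entropy.

(ii) The kernel of $\cL_H$ is the range of a $\sigma$-preserving conditional expectation \cite{FV82}. It is therefore invariant under the modular group \cite{Tak72}. Taking the trace of \eqref{eq:carre} against $\sigma$ gives
\begin{equation}\label{eq:GNSform}
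2\re\tr\big(\sigma X^*\cL_H(X)\big)=\sum_V\|[V,X]\sigma^{1/2}\|_2^2 .
\end{equation}
So each element of the kernel commutes with every $V$, and by modular invariance with every $V[e^{it\nu}]$. One filter vanishes at no Bohr frequency, so the span of these operators contains every coupling. The kernel is thus $\CC1$, and $\cL_H$ is primitive.

The operators $R$ and $G$ in \eqref{eq:sampler} act on $\cF$ only, and they do not depend on $n$. On $\cB(\cF)\otimes1$, the generator $\cL_H$ acts as the sampler of the $B_j$. On $\cB(\cF)\otimes P$ with $P\ne1$, it acts as $X\mapsto-i[G,X]+\frac12(RX+XR)$. Its set of eigenvalues is therefore the same for all $n\ge1$, and so is its gap.

(iii) Let $\Psi=\chi\otimes|0\rangle^{\otimes n}$ and $\rho=|\Psi\rangle\langle\Psi|$. Every Lindblad operator annihilates $\Psi$, so $\cL_{H*}(\rho)=i[G,\rho]$. Hence $\rho_t=e^{-t\cL_{H*}}(\rho)$ differs from the pure state $e^{-itG}\rho e^{itG}$ by $O(t^2)$. For fixed $n$, its von Neumann entropy $S(\rho_t)$ is then $O(t^2\ln(1/t))=o(t)$. Since $D(\rho_t\|\sigma)=-S(\rho_t)+\tr(\rho_tH)+\ln\tr e^{-H}$, we obtain
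\[
D(\rho_t\|\sigma)\ge D(\rho\|\sigma)-2\eps\|G\|\,t-o(t).
\]
On the other hand $\sigma\le2^{-n}$, so $D(\rho\|\sigma)\ge n\ln2$. Letting $t\to0$ in the decay estimate gives $\aM(\cL_H)\le2\eps\|G\|/(n\ln2)$.

(iv) Let $\Psi'=\sigma^{-1/2}\Psi$. Applying \eqref{eq:KMS} to $|\Psi'\rangle\langle\Psi'|$ shows that $V^*\Psi'=0$ for all $V$. So the rank-one operator $|\Psi\rangle\langle\Psi'|$ commutes with every $V$. Subtracting a scalar, we obtain $X\ne0$ with $\tr(\sigma X)=0$ for which \eqref{eq:GNSform} vanishes.

We now linearize with a reference qubit, following \cite{LWW26,GG26a}. Put $Z=X\sigma$, and for $\delta>0$ and small real $s$ consider
\[
\rho_s=\sigma\otimes\big(|0\rangle\langle0|+\delta|1\rangle\langle1|\big)+s\big(Z\otimes|1\rangle\langle0|+Z^*\otimes|0\rangle\langle1|\big).
\]
Its reference marginal does not depend on $s$. At order $s^2$, the CLSI gives
\[
\aC(\cL_H)\,\tr(Z^*Z_\delta)\le2\re\tr\big(Z^*\cL_H(Z_\delta)\big),\qquad
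Z_\delta=\int_0^\infty(v+\delta\sigma)^{-1}Z(v+\sigma)^{-1}dv .
\]
As $\delta\to0$, we have $Z_\delta/\ln(1/\delta)\to Z\sigma^{-1}=X$. Therefore
\[
\aC(\cL_H)\tr(\sigma X^*X)\le2\re\tr\big(\sigma X^*\cL_H(X)\big)=0 .\qedhere
\]
\end{proof}

\begin{rem}
The exclusion of exponentials is necessary in Lemma \ref{lem:dark}. If $q(\nu)=e^{\lambda\nu}$ near $0$, then $B_j[q]=\sigma^{-\lambda}B_j\sigma^\lambda$ for small $\eps$, and these operators have no common kernel. We do not know whether a dimension-free comparison holds for the single filter $e^{-\nu/4}$.
\end{rem}

\section{Convergence to the Gibbs state}\label{sec:mix}

We return to the CKG Metropolis sampler. Theorem \ref{thm:pos} gives a bound on its mixing time that holds in the presence of any reference system.

\begin{cor}
Assume that $\{A_j\}'=\CC1$ and $0\le H\le\ell$. There is a universal $c>0$ such that, for every state $\rho$ on $\cH\otimes\cK$ and all $t\ge0$,
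\[
\big\|e^{-t\cL_{H*}}(\rho)-\sigma\otimes\rho_\cK\big\|_1^2\le2\,(2\ln d+\ell)\,\exp\big(-c\,e^{-\ell}\aC(\cL_0)\,t\big).
\]
\end{cor}

\begin{proof}
The conditional entropy of $\cH$ given $\cK$ is at least $-\ln d$, and $-\ln\sigma\le\ln d+\ell$. Hence $D(\rho\|\sigma\otimes\rho_\cK)\le2\ln d+\ell$. Now use Theorem \ref{thm:pos} and Pinsker's inequality.
\end{proof}

For example, take $n$ qubits and the couplings $2^{-n}P$, with $P$ ranging over the Pauli strings. Then $\cL_0=\id-\cE_0$, and $\aC(\cL_0)\ge1$ by convexity of the relative entropy. For any Hamiltonian of spectral width $\ell$, the sampler reaches fixed accuracy in time $O(e^\ell\ln(2n+\ell))$. The spectral gap estimate of \cite{LCH26} gives $O(e^\ell(n+\ell))$.

It remains to prove the optimality claim in Theorem \ref{thm:A}. As in \cite[Theorem F.3]{LCH26}, we use two ground states that communicate only through an excited state.

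\begin{prop}
On $\CC^3$, let $A_1=|0\rangle\langle1|+|1\rangle\langle0|$, $A_2=|1\rangle\langle2|+|2\rangle\langle1|$ and $H=\ell\,|1\rangle\langle1|$ with $\ell\ge0$. Then $\aC(\cL_0)$ is a positive constant independent of $\ell$, while the CKG Metropolis sampler satisfies
\[
\aC(\cL_H)\le\aM(\cL_H)\le9\,e^{-\ell}=9/\kappa .
\]
\end{prop}

\begin{proof}
The couplings generate $\cB(\CC^3)$, which gives the first claim. The operator $R$ is diagonal, so $G=0$, and diagonal states evolve as a classical Markov chain. The rate of leaving $|0\rangle$ is
\[
\int\gamma(\omega)\,\frac{e^{-(\omega-\ell)^2/2}}{\sqrt{2\pi}}\,d\omega\le\int e^{-\omega-1/2}\,\frac{e^{-(\omega-\ell)^2/2}}{\sqrt{2\pi}}\,d\omega=e^{-\ell}.
\]
Start from $|0\rangle$, whose relative entropy with respect to $\sigma$ is at most $\ln3$. At time $e^\ell/4$ the population of $|0\rangle$ is at least $3/4$, whereas $\langle0|\sigma|0\rangle\le1/2$. By Pinsker's inequality, the relative entropy is then still at least $1/8$. Hence $\aM(\cL_H)\le4\ln(8\ln3)\,e^{-\ell}\le9e^{-\ell}$.
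\end{proof}

\begin{thebibliography}{GJLL22}

\bibitem[BRS07]{BRS07} S.~D. Bartlett, T.~Rudolph and R.~W. Spekkens. Reference frames, superselection rules, and quantum information. \emph{Rev. Mod. Phys.} 79:555--609, 2007.

\bibitem[BRS26]{BRS26} S.~Becker, C.~Rouz\'e and R.~Salzmann. Hypercontractivity and entropy decay for infinite-dimensional quantum Gibbs samplers. arXiv:2610.06764, 2026.

\bibitem[CDL26]{CDL26} H.~Chen, Z.~Ding and J.~Lu. Size-independent logarithmic Sobolev inequalities for quantum Gibbs samplers. arXiv:2610.31571, 2026.

\bibitem[CKG23]{CKG23} C.-F. Chen, M.~J. Kastoryano and A.~Gily\'en. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207, 2023.

\bibitem[CM17]{CM17} E.~A. Carlen and J.~Maas. Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance. \emph{J. Funct. Anal.} 273:1810--1869, 2017.

\bibitem[CPS26]{CPS26} \'A.~Capel, D.~P\'erez-Garc\'ia and M.~Scandi. Modified logarithmic Sobolev inequality for 1D non-commuting Hamiltonians. arXiv:2610.03683, 2026.

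\bibitem[DLL25]{DLL25} Z.~Ding, B.~Li and L.~Lin. Efficient quantum Gibbs samplers with Kubo--Martin--Schwinger detailed balance condition. \emph{Comm. Math. Phys.} 406, 2025. arXiv:2404.05998.

\bibitem[FV82]{FV82} A.~Frigerio and M.~Verri. Long-time asymptotic properties of dynamical semigroups on $W^*$-algebras. \emph{Math. Z.} 180:275--286, 1982.

\bibitem[GG26a]{GG26a} L.~Gao and J.~Guo. Relative entropy decay via BKM coercivity for quantum Markov semigroups. arXiv:2609.15902, 2026.

\bibitem[GG26b]{GG26b} L.~Gao and J.~Guo. Tight entropy contraction beyond detailed balance. arXiv:2609.24953, 2026.

\bibitem[GGW26]{GGW26} L.~Gao, J.~Guo and S.~Wang. Complete modified logarithmic Sobolev inequalities for one-dimensional quantum spin chain. arXiv:2610.28600, 2026.

\bibitem[GJL20]{GJL20} L.~Gao, M.~Junge and N.~LaRacuente. Fisher information and logarithmic Sobolev inequality for matrix-valued functions. \emph{Ann. Henri Poincar\'e} 21:3409--3478, 2020.

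\bibitem[GJLL22]{GJLL22} L.~Gao, M.~Junge, N.~LaRacuente and H.~Li. Complete order and relative entropy decay rates. arXiv:2209.11684, 2022.

\bibitem[GR22]{GR22} L.~Gao and C.~Rouz\'e. Complete entropic inequalities for quantum Markov chains. \emph{Arch. Ration. Mech. Anal.} 245:183--238, 2022.

\bibitem[GW26]{GW26} L.~Gao and L.~Wang. Quantum entropy contraction and factorization from hypercontractivity. arXiv:2609.20753, 2026.

\bibitem[HP12]{HP12} F.~Hiai and D.~Petz. From quasi-entropy to various quantum information quantities. \emph{Publ. Res. Inst. Math. Sci.} 48:525--542, 2012.

\bibitem[HS87]{HS87} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46:1159--1194, 1987.

\bibitem[JLR19]{JLR19} M.~Junge, N.~LaRacuente and C.~Rouz\'e. Stability of logarithmic Sobolev inequalities under a noncommutative change of measure. arXiv:1911.08533, 2019.

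\bibitem[Kos86]{Kos86} H.~Kosaki. Relative entropy of states: a variational expression. \emph{J. Operator Theory} 16:335--348, 1986.

\bibitem[LCH26]{LCH26} C.~M.~G. Leditto, K.-C. Chen and M.-H. Hsieh. From heat to homology: spectral gap transfer for exact quantum Gibbs sampling at all temperatures. arXiv:2610.02859, 2026.

\bibitem[LR99]{LR99} A.~Lesniewski and M.~B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40:5702--5724, 1999.

\bibitem[LWW26]{LWW26} Z.~Liu, J.~Wan and J.~Wu. Some entropic inequalities for primitive KMS symmetric quantum Markov semigroups. arXiv:2609.13726, 2026.

\bibitem[Tak72]{Tak72} M.~Takesaki. Conditional expectations in von Neumann algebras. \emph{J. Funct. Anal.} 9:306--321, 1972.

\end{thebibliography}
\end{document}
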